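# A short proof that relative belief inferences are limits of Bayes rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evans and Jang showed that relative belief estimates and credible regions for a continuous parameter are limits of the optimal procedures for a family of prior-based losses. Both parts of this theorem are derived here from one elementary statement about convergence in probability. The argument needs neither convergence of quantiles nor a separate treatment of the discretized problem, and it produces losses that do not depend on the data.

## 1 Introduction

Let data $x$ arise from a model $\{f(\cdot\,|\,\theta):\theta\in\Theta\}$, let $\Pi$ be a proper prior on $\Theta$, and suppose that inference is wanted for $\psi=\Psi(\theta)$. Write $\pi_\Psi$ and $\pi_\Psi(\cdot\,|\,x)$ for the prior and posterior densities of $\psi$. Relative belief inferences rank the values of $\psi$ by the ratio
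$$RB_\Psi(\psi\,|\,x)=\pi_\Psi(\psi\,|\,x)/\pi_\Psi(\psi).$$
The estimate is the maximizer of this ratio and the credible regions are its upper level sets.

Although no loss enters these definitions, the main result of Evans and Jang (2024) is that they can be recovered from decision theory. The parameter space is cut into small cells, and missing the true cell costs the reciprocal of its prior probability, capped at $1/\eta$. As the cells shrink and the cap is lifted, Bayes rules converge to the relative belief estimate (their Theorem 6) and lowest posterior loss regions converge to the relative belief region (their Theorem 11). The result goes back to Evans and Jang (2011); see also Evans (2015). Limits of this kind are not automatic. Bassett and Deride (2019) give a counterexample to the corresponding claim for the posterior mode, and use hypo-convergence to find conditions under which it holds.

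Most of the work in the existing proof concerns the regions, and it has three stages. The first brackets the limit in $\eta$, on a countable space, between two regions of exact posterior content. The second shows that the discretized regions converge, by establishing convergence of level sets, trapping the moving cutoff between two quantiles and bounding symmetric differences. The third joins these by perturbing the credibility level.

All three stages can be avoided by asking whether a single point belongs to the region. This is decided by a posterior tail probability, the strength of the evidence at that point. The function that determines the posterior risk converges in probability to the relative belief ratio, so the tail probability converges too, and the result follows. The same convergence in probability gives the result for estimates. It also permits $\eta$ to be chosen before the data are seen, whereas the earlier proof chooses $\eta$ by reference to the cell containing the estimate.

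The ingredients have been used before. The losses and the formula for their posterior risk are due to Evans and Jang, as is the device of bounding the ratio of a cell by viewing it as an average. Forming regions by inverting a tail probability is the original construction of Evans (1997). Evans and Shakhatreh (2008) also work with it, and their Section 4 notes a related limit for regions built from a converging sequence of reference densities. Cadre, Pelletier and Pudlo (2013) study convergence of level sets of fixed content in density estimation. The use of a well-separated maximum is standard in consistency proofs; see van der Vaart (1998, Section 5.2). The contribution here is the shorter route through these ideas, together with the choice of $\eta$.

Section 2 fixes the notation. Sections 3 and 4 treat estimation, and Section 5 treats credible regions and hypothesis assessment. The two parts of the main result are Theorems 3 and 5. The discrete cases, Theorems 1 and 4, serve as motivation and are not used afterwards. Proofs for the continuous case are in the Appendix.

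## 2 Bayesian inference

Throughout, $\pi_\Psi$ is positive and $x$ is any data value at which the prior predictive density is positive and finite. Abbreviate
$$P=\Pi_\Psi,\qquad Q=\Pi_\Psi(\cdot\,|\,x),\qquad R=RB_\Psi(\cdot\,|\,x)$$
for the prior, the posterior and the relative belief ratio, so that $dQ=R\,dP$.

### 2.1 Bayesian decision theory

Under a loss $L$, the action $\psi$ has posterior risk $r(\psi\,|\,x)=\int L(\theta,\psi)\,\Pi(d\theta\,|\,x)$. A *Bayes rule* selects a minimizer of this risk for each $x$. The *$\gamma$-lowest posterior loss region* of Bernardo (2005) is $\{\psi:r(\psi\,|\,x)\le d\}$, where $d=\inf\{t:Q(r(\cdot\,|\,x)\le t)\ge\gamma\}$.

### 2.2 Relative belief inferences

For a real measurable function $g$ on $\Psi(\Theta)$ and $\gamma\in[0,1]$, put
$$C_\gamma[g]=\{\psi:g(\psi)\ge c\},\qquad c=\sup\{t:Q(g\ge t)\ge\gamma\},$$
and
$$S[g](\psi_0)=Q\big(g\le g(\psi_0)\big).$$
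The *relative belief estimate* $\psi_{RB}(x)$ maximizes $R$. The *$\gamma$-relative belief region* is $C_{\Psi,\gamma}(x)=C_\gamma[R]$. The *strength* of the evidence concerning $H_0:\Psi(\theta)=\psi_0$ is $Str_\Psi(\psi_0\,|\,x)=S[R](\psi_0)$.

### 2.3 Prior-based losses

Take a countable measurable partition of $\Psi(\Theta)$ into cells of positive prior probability, and let $B(\psi)$ be the cell containing $\psi$. For $\eta>0$ the loss of Evans and Jang (2011, equation (13)) is
$$L(\theta,\psi)=\frac{I\big(\Psi(\theta)\notin B(\psi)\big)}{\max\{\eta,\,P(B(\Psi(\theta)))\}}.\tag{1}$$
Summing over the cells other than $B(\psi)$ gives
$$r(\psi\,|\,x)=K-g(\psi),\qquad g(\psi)=\frac{Q(B(\psi))}{\max\{\eta,\,P(B(\psi))\}},\tag{2}$$
where $K=\sum_B Q(B)/\max\{\eta,P(B)\}\le1/\eta$ does not involve $\psi$. Hence *a Bayes rule maximizes $g$, and the $\gamma$-lowest posterior loss region is $C_\gamma[g]$.* A Bayes rule exists, because the convergent series $K$ has a largest term and ties can be broken by a fixed enumeration of the cells.

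An action affects (1) only through its cell. So it is immaterial whether actions are restricted to one representative from each cell, provided regions are reported as unions of cells. The function $g$ also makes sense at $\eta=0$, where it is the relative belief ratio of the cell. When the partition is finite, (1) and (2) remain valid at $\eta=0$.

## 3 Estimation: discrete parameter space

Let $\Psi(\Theta)$ be countable, take the cells to be single points, and write $g_\eta$ for the function in (2). The next statement and its proof condense Theorems 1 and 2 of Evans and Jang (2024).

**Theorem 1.** If $\eta\le\pi_\Psi(\psi_{RB}(x))$, then $\psi_{RB}(x)$ minimizes the posterior risk. It is the only minimizer if it is the only maximizer of $R$.

Proof: For every $\psi$,
$$g_\eta(\psi)\le R(\psi)\le R(\psi_{RB}(x))=g_\eta(\psi_{RB}(x)),$$
and the second inequality is strict unless $\psi$ maximizes $R$. $\blacksquare$

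Two features of the truncation at $\eta$ carry over to the continuous case. It never increases $g$, and it has no effect on a cell of prior probability at least $\eta$.

## 4 Estimation: continuous parameter space

Now let $\Psi(\Theta)$ be an open subset of $\mathbb R^k$. For each $\lambda\in(0,1)$ take a partition as in Section 2.3, with cells $B_\lambda(\psi)$ of diameter at most $\Delta_\lambda$, where $\Delta_\lambda\to0$ as $\lambda\to0$. This covers every regular discretization in the sense of Evans and Jang. Write $g_{\lambda,\eta}$ for the function in (2), and put
$$R_\lambda(\psi)=g_{\lambda,0}(\psi)=\frac1{P(B_\lambda(\psi))}\int_{B_\lambda(\psi)}R\,dP.$$

Evans and Jang work under a standing smoothness assumption. The proofs of their Theorems 6 and 10 use it in the form
$$R_\lambda(\psi)\to R(\psi)\quad\text{as }\lambda\to0,\ \text{for every }\psi.\tag{3}$$
This holds whenever $R$ is continuous, and it is assumed here as well. Some such condition is needed, since altering $R$ at one point can move $\psi_{RB}(x)$ without changing any posterior risk. A remark at the end of the Appendix shows how (3) can be weakened.

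To fix the truncation level, choose a finite union of cells $A_\lambda$ with $P(A_\lambda)\ge1-\lambda$, and set
$$\eta(\lambda)=\min\Big\{\lambda,\ \min_{\psi\in A_\lambda}P(B_\lambda(\psi))\Big\}>0.\tag{4}$$
This tends to $0$ and depends only on the prior and the partition.

**Lemma 2.** Let $\lambda\to0$, with $\eta$ varying in any way subject to $0\le\eta\le\eta(\lambda)$. Then $g_{\lambda,\eta}\to R$ in probability under both $P$ and $Q$.

The first part of the main result is a direct consequence.

**Theorem 3.** Let $x$ be such that, for every $\epsilon>0$,
$$\sup\{R(\psi):\|\psi-\psi_{RB}(x)\|\ge\epsilon\}<R(\psi_{RB}(x)).\tag{5}$$
Then any maximizers of $g_{\lambda,\eta}$ converge to $\psi_{RB}(x)$ as $\lambda\to0$ with $0\le\eta\le\eta(\lambda)$. In particular, Bayes rules for the loss (1) with $\eta=\eta(\lambda)$ converge to $\psi_{RB}(x)$ at every such $x$.

This is Theorem 6 of Evans and Jang (2024), with one family of losses serving all $x$. The case $\eta=0$ gives the convergence of the discretized relative belief estimates in their Corollary 7.

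Since $\eta(\lambda)$ may be replaced by anything smaller, the truncation levels can be made to decrease monotonically to $0$ along any sequence $\lambda_n\downarrow0$. The following example shows why $\eta$ must be tied to the partition. It also shows that, for general partitions, monotonicity can only be asked for along sequences.

**Example 1.** *Location normal*

Let $x\,|\,\psi\sim N(\psi,1)$ and $\psi\sim N(0,1)$, so that $\psi_{RB}(x)=x$ and the posterior is $N(x/2,1/2)$. Take the cells to be intervals of a common length $h(\lambda)\le\lambda$. If $\eta\ge h(\lambda)$, then every cell is truncated. A Bayes rule then picks a cell of largest posterior probability, and so lies within $h(\lambda)$ of $x/2$.

Now take $h(\lambda)=\lambda-1/(n+1)$ for $1/(n+1)<\lambda\le1/n$, and let $\eta^*$ be any positive nondecreasing function. For $\lambda_n$ just above $1/(n+1)$ we have $h(\lambda_n)\le\eta^*(1/(n+1))\le\eta^*(\lambda_n)$. Along this sequence, Bayes rules based on $\eta^*$ converge to $x/2$ rather than to $x$. $\blacksquare$

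## 5 Credible regions and hypothesis assessment

By the definition of the cutoff, $\psi_0\in C_\gamma[g]$ exactly when $Q(g\ge t)<\gamma$ for all $t>g(\psi_0)$. The supremum of these probabilities is $1-S[g](\psi_0)$. Therefore, for every $g$,
$$S[g](\psi_0)>1-\gamma\ \Longrightarrow\ \psi_0\in C_\gamma[g]\ \Longrightarrow\ S[g](\psi_0)\ge1-\gamma.\tag{6}$$
This reduces convergence of regions to convergence of strengths. Limits of sets below are pointwise limits of their indicator functions.

In the discrete setting of Section 3, the lowest posterior loss region is $D_{\eta,\gamma}(x)=C_\gamma[g_\eta]$. The following is Theorem 9 of Evans and Jang (2024) without its hypotheses of exact posterior content.

**Theorem 4.** If $\Psi(\Theta)$ is countable and $0\le\gamma<\gamma'\le1$, then
$$C_{\Psi,\gamma}(x)\subset\liminf_{\eta\to0}D_{\eta,\gamma}(x)\subset\limsup_{\eta\to0}D_{\eta,\gamma}(x)\subset C_{\Psi,\gamma'}(x).$$

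Proof: At each point, $g_\eta=R$ once $\eta$ is small. Since $g_\eta\le R$, the cutoff for $g_\eta$ is at most the cutoff for $R$, and the first inclusion follows. Bounded convergence gives $S[g_\eta](\psi_0)\to S[R](\psi_0)$. So, by (6), any $\psi_0$ in the upper limit has $S[R](\psi_0)\ge1-\gamma>1-\gamma'$ and lies in $C_{\Psi,\gamma'}(x)$. $\blacksquare$

In the continuous setting of Section 4, the lowest posterior loss region is $D_{\eta,\lambda,\gamma}(x)=C_\gamma[g_{\lambda,\eta}]$. The relative belief region of the discretized problem is $C_{\Psi,\lambda,\gamma}(x)=C_\gamma[g_{\lambda,0}]$. Here is the second part of the main result.

**Theorem 5.** Assume that the distribution of $R$ under $Q$ has no atoms, and let $\gamma\in[0,1]$. Outside the set $N=\{\psi:Str_\Psi(\psi\,|\,x)=1-\gamma\}$,
$$C_{\Psi,\gamma}(x)=\lim_{\lambda\to0}C_{\Psi,\lambda,\gamma}(x)=\lim_{\lambda\to0}\,\liminf_{\eta\to0}D_{\eta,\lambda,\gamma}(x)=\lim_{\lambda\to0}\,\limsup_{\eta\to0}D_{\eta,\lambda,\gamma}(x).$$
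Moreover $Q(N)=0$, and $P(N)=0$ when $\gamma<1$.

The first equality is Theorem 10 of Evans and Jang (2024), and the other two are their Theorem 11, whose proof takes $0<\gamma<1$. At $\gamma=1$ the equalities can fail on a set of positive prior probability. For instance, take the uniform prior on $(0,1)$, $R(\psi)=8\max\{0,1/2-\psi\}$ and finite partitions. Then $C_{\Psi,1}(x)=(0,1)$, while the approximating regions omit every cell inside $(1/2,1)$.

The proof also shows that the iterated limit can be replaced by a single limit, using the same losses as in Theorem 3.

**Corollary 6.** Under the hypothesis of Theorem 5, $Q\big(D_{\eta(\lambda),\lambda,\gamma}(x)\,\triangle\,C_{\Psi,\gamma}(x)\big)\to0$ as $\lambda\to0$.

## 6 Conclusions

Under the prior-based losses, the posterior risk is a constant minus a function that converges in probability to the relative belief ratio. The limit of the Bayes rules is found from the maximum of this function, and the limit of the regions from its distribution function. One family of losses, determined by the prior and the discretization, yields both.

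## Appendix

**Proof of Lemma 2:** By (4), $g_{\lambda,\eta}=R_\lambda$ on $A_\lambda$, and $P(A_\lambda)\to1$. Together with (3), this gives convergence in probability under $P$. The same then holds under $Q$, which is absolutely continuous with respect to $P$. $\blacksquare$

**Proof of Theorem 3:** Fix $\epsilon>0$ and let $s$ be the supremum in (5). For all small $\lambda$, the function $g_{\lambda,\eta}$ exceeds $s$ somewhere. Otherwise Lemma 2 would give $R\le s$ almost everywhere under $P$, hence $R_\lambda\le s$ everywhere, hence $R(\psi_{RB}(x))\le s$ by (3), contrary to (5).

A maximizer $\delta$ therefore satisfies $s<g_{\lambda,\eta}(\delta)\le R_\lambda(\delta)$. As $R_\lambda(\delta)$ is an average of $R$ over the cell of $\delta$, that cell contains a point where $R>s$. Such a point is within $\epsilon$ of $\psi_{RB}(x)$, so $\|\delta-\psi_{RB}(x)\|<\epsilon+\Delta_\lambda$. $\blacksquare$

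**Proof of Theorem 5:** Fix $\psi_0\notin N$, and let $\lambda\to0$ with $\eta$ varying in any way subject to
$$0\le\eta\le\min\{\eta(\lambda),\,P(B_\lambda(\psi_0))\}.\tag{7}$$
Then $g_{\lambda,\eta}(\psi_0)=R_\lambda(\psi_0)\to R(\psi_0)$. So, by Lemma 2, $g_{\lambda,\eta}-g_{\lambda,\eta}(\psi_0)$ converges to $R-R(\psi_0)$ in probability under $Q$, and hence in distribution. The limit has no atom at $0$, so the distribution functions converge at $0$. That is,
$$S[g_{\lambda,\eta}](\psi_0)\to S[R](\psi_0)\ne1-\gamma.$$
By (6) there is a $\lambda_0>0$ such that, for all $\lambda<\lambda_0$ and all $\eta$ satisfying (7),
$$\psi_0\in C_\gamma[g_{\lambda,\eta}]\iff\psi_0\in C_\gamma[R].\tag{8}$$
For each $\lambda$, the range (7) contains $0$ and all sufficiently small $\eta>0$. Thus (8) gives all three equalities.

It remains to show that $N$ is null. Let $F$ be the distribution function of $R$ under $Q$. Since $F$ is continuous, $S[R]=F(R)$ is uniformly distributed under $Q$, so $Q(N)=0$. If $\gamma<1$, then $R>0$ on $N$ because $F(0)=0$, and $\int_NR\,dP=0$ forces $P(N)=0$. $\blacksquare$

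**Proof of Corollary 6:** The value $\eta=\eta(\lambda)$ satisfies (7) whenever $\psi_0\in A_\lambda$. So, by (8), the indicator of $A_\lambda\cap\big(D_{\eta(\lambda),\lambda,\gamma}(x)\,\triangle\,C_{\Psi,\gamma}(x)\big)$ tends to $0$ outside $N$. The claim follows from bounded convergence and $Q(A_\lambda)\to1$. $\blacksquare$

**Remark on condition (3):** This condition was used in Lemma 2, and otherwise only at the single point $\psi_{RB}(x)$ or $\psi_0$. Lemma 2 is in fact true without it. Averaging over cells is a contraction on $L^1(P)$, and the averages of a continuous function with compact support converge to it uniformly. Such functions are dense in $L^1(P)$ (Rudin, 1974, Chapter 3), so $R_\lambda\to R$ in $L^1(P)$ for every $R$.

Consequently, Theorem 3 needs (3) only at $\psi_{RB}(x)$. Also, every sequence $\lambda_n\to0$ has a subsequence along which (3) holds almost everywhere, and the proof of Theorem 5 applies along that subsequence. So, with no smoothness at all, the limits in $\lambda$ in Theorem 5 hold in the sense that the symmetric differences with $C_{\Psi,\gamma}(x)$ have posterior probability tending to $0$. When $\gamma<1$, their prior probability also tends to $0$.
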